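# A Note on Uniformly Convex Functionals of Class $C^2$ on Separable Reflexive Spaces Not Containing $\ell_2$

Claude

*Autonomous unpublished manuscript*

Let $f\colon B\to\mathbb R$ be a convex functional on a real reflexive Banach space, with gradient $F\colon B\to B^*$. Diviš [5] studied the process of steepest descent

$$x_{n+1}=x_n-\epsilon_nAF(x_n),\qquad n=1,2,\dots, \tag{1}$$

where $A$ is a duality mapping. For suitable $\epsilon_n$ it converges in norm to the minimizer if $F$ satisfies a coercivity condition, is Hölder continuous on bounded sets, and is uniformly monotone. With Hölder exponent one and a modulus of power type, the last two hypotheses read

$$\|F(x)-F(y)\|\le M(r)\|x-y\|\qquad(\|x\|,\|y\|\le r), \tag{2}$$

$$(F(x+h)-F(x),h)\ge c\|h\|^q\qquad(x,h\in B). \tag{3}$$

These conditions restrict the space as well as the functional, since one function has to be both smooth and uniformly convex. For first derivatives the two demands are compatible. Asplund [1] showed how to combine a uniformly smooth norm with a uniformly convex one, and Fang, Hu, Bao and Liu [7] have recently done this without loss of exponents.

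In this note we ask when $F$ can also be continuously differentiable. There are two classical obstacles, both discussed in [4, Chapter V]. First, Asplund's averaging does not extend to second derivatives: $c_0$ has $C^\infty$ norms and locally uniformly convex norms, but no locally uniformly convex $C^2$ norm [6]. Second, it is an old question whether a separable space with a $C^2$ bump function has any equivalent $C^2$ norm.

We overcome both obstacles for separable reflexive spaces containing no copy of $\ell_2$. On such a space, one twice Fréchet differentiable bump yields a $C^2$ norm, and a $C^2$ functional satisfying (2) and (3), with any exponent of convexity $q>2$ that the space admits. We characterize the spaces so obtained by inequalities that do not involve second derivatives. When there is an unconditional basis and no copy of $\ell_2$, the criterion is simply type 2.

From now on $B$ is a real separable reflexive Banach space, and "norm" means equivalent norm. We write $D(x,r)$ for the closed ball, $D_r=D(0,r)$, and

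$$\Delta g(x;h)=g(x+h)+g(x-h)-2g(x).$$

A *bump* is a real function with bounded nonempty support. Differentiability of norms is understood away from the origin. A norm is *2-smooth* if $\Delta(\|\cdot\|^2)(x;h)\le C\|h\|^2$, and *$q$-convex* if $\Delta(\|\cdot\|^q)(x;h)\ge c\|h\|^q$. Here and below $c$ and $C$ denote positive constants. We use four standard facts.

(A) These inequalities are equivalent to the moduli of smoothness and convexity having power types $2$ and $q$, respectively. The dual of a 2-convex norm is 2-smooth. A space with a 2-smooth norm has type 2, and has a $q$-convex norm for all large $q$. See [4, Chapter IV] and [12].

(B) If $g$ is continuous and convex, and $\Delta g(x;h)\le C\|h\|^2$ for $x$ in an open ball and all small $h$, then $g'$ exists and is Lipschitz on that ball. If $g$ is convex and differentiable and $\Delta g(x;h)\ge c\|h\|^q$ everywhere, where $c=0$ is allowed, then

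$$2^{-q}c\|h\|^q\le g(x+h)-g(x)-(g'(x),h)\le\Delta g(x;h). \tag{4}$$

(C) Let $g$ be even, convex and Lipschitz on bounded sets, with $g(0)<1$ and $\{g\le1\}$ bounded. If $\Delta g(x;h)\ge c\|h\|^q$ whenever $g(x\pm h)\le1$, then the Minkowski functional $N$ of $\{g\le1\}$ is a $q$-convex norm. Indeed, for such $x\ne0$ we have $\frac c2\|h\|^q\le g(x/N(x))-g(x)\le C(1-N(x))$.

(D) Let $g$ be a proper lower semicontinuous function on a reflexive space $E$, bounded below, with $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $g-\xi$ attains its minimum for all $\xi$ in a dense $G_\delta$ subset of $E^*$. This is a form of Stegall's variational principle [13].

We begin with two auxiliary results. They are known in substance, and we include their short proofs. For the first, compare [4, Chapter V] and [11].

**PROPOSITION 1.** (i) *If $B$ has a twice Fréchet differentiable bump, then it has a 2-smooth norm.*

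(ii) *If $B$ has a 2-smooth norm and contains no copy of $\ell_2$, then $(Hk_j,k_j)\to0$ for every bounded symmetric operator $H\colon B\to B^*$ and every weakly null sequence $(k_j)$.*

*Proof.* (i) Let $b$ be the bump and put $\beta=b^{-2}$, with value $+\infty$ where $b=0$. The conjugate function $\beta^*$ is Lipschitz on $B^*$. If $\beta-\xi$ attains its minimum at $x$, then $\beta(x+k)\le\beta(x)+(\xi,k)+C\|k\|^2$ for small $k$. Hence

$$\beta^*(\xi+\kappa)\ge\beta^*(\xi)+(\kappa,x)+\|\kappa\|^2/(4C)$$

for small $\kappa$. By (D) and Baire's theorem, one of the closed sets

$$\{\xi:\ \Delta\beta^*(\xi;\kappa)\ge\|\kappa\|^2/n\ \text{ whenever }\|\kappa\|\le1/n\}$$

has an interior point $\xi_0$. A large multiple of $\xi\mapsto\Delta\beta^*(\xi_0;\xi)$ satisfies the assumptions of (C) with $q=2$. Thus $B^*$ has a 2-convex norm, and (A) applies.

(ii) Otherwise we may suppose that $(Hk_j,k_j)\ge1$. Let $J$ be the derivative of the square of the 2-smooth norm; it is continuous and homogeneous. Passing to a subsequence, we arrange that $|(Hk_i,k_j)|\le4^{-i-j}$ for $i<j$, and that $|(Jx,k_j)|\le2^{-j}\|x\|$ on the span of $k_1,\dots,k_{j-1}$.

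The first condition gives $\|H\|\,\|\sum a_jk_j\|^2\ge\frac12\sum a_j^2$. The second, with (4), gives $\|x+ak_j\|^2\le(1+2^{-j})\|x\|^2+Ca^2$ on that span, so that $\|\sum a_jk_j\|^2\le C\sum a_j^2$. Thus $(k_j)$ spans a copy of $\ell_2$, a contradiction. ∎

The next statement is the case of the simultaneous renorming theorem [7] that we need. The proof averages translates of a largest minorant, as Kryštof [9] does in another setting.

**PROPOSITION 2.** *Let $\|\cdot\|$ be 2-smooth, and suppose that $B$ has a $q$-convex norm, $q>2$. Then there are $c_0,C_0>0$ and an even convex function $\phi$ with $0\le\phi\le\|\cdot\|^q$ such that*

$$c_0\|h\|^q\le\Delta\phi(x;h)\le C_0(\|x\|+\|h\|)^{q-2}\|h\|^2. \tag{5}$$

*Proof.* Put $v=\|\cdot\|^q$. A multiple $u$ of the $q$th power of the $q$-convex norm satisfies $0\le u\le v$ and $\Delta u(x;h)\ge2c_0\|h\|^q$. Let $\phi$ be the supremum of the class of convex functions $g\le v$ with $\Delta g(x;h)\ge c_0\|h\|^q$. It belongs to this class, and it is nonnegative, even and $q$-homogeneous.

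Since the norm is 2-smooth, $\Delta v(x;k)\le C(\|x\|+\|k\|)^{q-2}\|k\|^2$. Fix $k\in D_1$ and put $\bar\phi=\frac12\phi(\cdot+k)+\frac12\phi(\cdot-k)$. Then $\bar\phi\le(1+\theta)v+\theta$, where $\theta=C_1\|k\|^2$ and $C_1$ is independent of $k$. The function

$$(\bar\phi-\theta+\theta u)/(1+2\theta)$$

therefore belongs to the class and is at most $\phi$. So $\bar\phi-\phi\le\theta(2\phi+1)$. This proves the upper bound in (5) when $\|x\|+\|h\|=1$, and homogeneity gives the general case. ∎

*Remark 1.* For $g\colon B\to(-\infty,+\infty]$, a point $x$ with $g(x)<\infty$, and $t>0$, put

$$\rho_g(x,t)=\sup\Big\{\limsup_j g(x+k_j)-g(x):\ k_j\to0\text{ weakly},\ \limsup_j\|k_j\|\le t\Big\}.$$

We call $g$ *subquadratic* if $\rho_g(x,t)=o(t^2)$ as $t\to0$ at each such $x$. No uniformity in $x$ is required. For a norm we require this only at $x\ne0$. For example, a norm whose modulus of asymptotic uniform smoothness is $o(t^2)$ is subquadratic.

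A *barrier* is a continuous function $\beta\colon B\to[0,+\infty]$ for which $\{\beta<\infty\}$ is bounded and nonempty. It need not be convex.

We now state the results.

**THEOREM 1.** *Let $B$ be separable and reflexive. Assume:*

(i) *$B$ has a 2-smooth norm.*

(ii) *$B$ has a $q$-convex norm, where $2<q<\infty$.*

(iii) *$B$ has a subquadratic barrier.*

*Let $p\colon B\to\mathbb R$ be convex and bounded on bounded sets, and let $R,\varepsilon>0$. Then there is a convex functional $f$ of class $C^2$, with $|f-p|\le\varepsilon$ on $D_R$, whose gradient satisfies* (2) *and* (3) *for some $M$ and $c>0$. Each operator $f''(x)\colon B\to B^*$ is compact.*

*Moreover, every norm on $B$ is a limit, uniformly on bounded sets, of $q$-convex norms of class $C^2$ whose second derivatives are compact operators and are bounded on the unit sphere.*

**THEOREM 2.** *For a separable reflexive space $B$ the following are equivalent.*

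(a) *$B$ has a twice Fréchet differentiable bump and contains no copy of $\ell_2$.*

(b) *$B$ has a 2-smooth norm and a (possibly different) subquadratic norm.*

(c) *$B$ has a uniformly convex norm of class $C^2$ whose second derivatives are compact operators and are bounded on the unit sphere.*

*In that case the conclusions of Theorem 1 hold for every $q>2$ for which $B$ has a $q$-convex norm, and every quotient of $B$ also satisfies* (a)–(c).

**THEOREM 3.** *Let $B$ be a reflexive space with an unconditional basis and no copy of $\ell_2$. Then $B$ has a norm of class $C^2$ if and only if it has type 2. In that case it satisfies* (a)–(c).

*Remark 2.* The closest earlier results known to us are the following. McLaughlin, Poliquin, Vanderwerff and Zizler [11] approximate convex functions by twice *Gateaux* differentiable convex functions, on separable spaces with the Radon–Nikodým property and a twice Gateaux differentiable bump. Hájek and Talponen [8], extending [3], show that $C^k$ norms are dense on a separable space that has one. Their theorem starts from a smooth norm and makes no assertion about uniform convexity.

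The passage from Gateaux to Fréchet second derivatives can fail. The space $(\sum_n\ell_4^n)_{\ell_2}$ has type 2 and an unconditional basis, but no $C^2$ bump [4, Chapter V]. So the hypothesis on $\ell_2$ cannot be omitted from Theorem 3. By contrast, Theorem 3 applies to the 2-convexified Tsirelson space [2], which therefore has a $q$-convex $C^2$ norm for every $q>2$.

Two devices in the proof are borrowed: locally finite suprema, used for smooth approximation in [3, 8], and convolution in countably many directions, used in [6]. The main work is to make the second differences small, locally uniformly, up to finitely many directions. Convolution then gives a norm continuous second derivative.

*Proof of Theorem 1.* Let $\|\cdot\|$ be 2-smooth. For a continuous convex function $g$, let $\chi_g(x)\in[0,\infty]$ be the infimum of those $\eta>0$ for which there are $r>0$ and finitely many $\xi_i\in B^*$ with

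$$\Delta g(x';k)\le\eta\|k\|^2+\sum_i(\xi_i,k)^2\qquad(\|x'-x\|<r,\ \|k\|<r). \tag{6}$$

This quantity is subadditive and positively homogeneous in $g$. If $\chi_g<\eta$ on a compact set, then (6) holds at all its points with the same $r$ and the same $\xi_i$: take a finite subcover and pool the functionals.

A *profile* is a convex function $\psi\colon B\to\mathbb R$ such that $\psi\le\Lambda\|\cdot\|$ for some $\Lambda$, and $\psi(x)\ge1$ for $\|x\|\ge1$. By convexity it is $\Lambda$-Lipschitz. One example is

$$\psi_0(x)=3\big(\sqrt{1+\|x\|^2}-1\big).$$

By the concavity of the square root, $\Delta\psi_0(x;k)\le L\|k\|^2$ for some $L$.

*Step 1: a gluing construction.* Let $w$ be continuous and convex, and let $\mathcal A$ be a family of convex minorants of $w$, equi-Lipschitz on bounded sets. Let $\psi$ be a profile with constant $\Lambda$ and $\chi_\psi\le\sigma$ on $B$. Let $\gamma>0$, $0<\tau\le1$ and $\emptyset\ne Z\subset B$. Suppose that for each $z\in Z$ there are $t\in\{\tau,\tau/2,\tau/4,\dots\}$ and a finite set $\mathcal A'\subset\mathcal A$ with

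$$w<\max_{a\in\mathcal A'}a+\gamma t^2\quad\text{on }D(z,4t). \tag{7}$$

Put $e(x)=\gamma\tau(2+\Lambda\|x\|)$. We construct a continuous convex function $G$ on $B$ such that $G\le w+e$ on $B$, $G\ge w$ on $Z$, and

$$\chi_G(x)\le\gamma\sigma+\sup\{\chi_a(x):\ a\in\mathcal A,\ a(x)\ge w(x)-e(x)\}\qquad(x\in Z). \tag{8}$$

In addition, if all $a\in\mathcal A$ satisfy $\Delta a(x;h)\ge c\|h\|^q$ on $B$, then so does $G$.

Choose compact convex sets $0\in K_1\subset K_2\subset\cdots$ with dense union. For $t\in\{\tau,\tau/2,\dots\}$ put

$$d_{t,0}=t^2,\qquad d_{t,n}(x)=t^2\min_{y\in K_n}\psi\Big(\frac{x-y}{t}\Big)\quad(n\ge1).$$

These functions are convex and $\Lambda$-Lipschitz. For $n\ge1$ we have $d_{t,n}(x)\le\Lambda t\operatorname{dist}(x,K_n)$, and $d_{t,n}(x)\ge t^2$ if $\operatorname{dist}(x,K_n)\ge t$. If $y$ attains the minimum for $x'$, then

$$\Delta d_{t,n}(x';k)\le t^2\,\Delta\psi\big((x'-y)/t;\,k/t\big).$$

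As $K_n$ is compact, it follows that $\chi_{d_{t,n}}\le\sigma$.

For $n\ge1$ let $Z_{t,n}$ consist of those $z\in Z$ for which (7) can be achieved with this $t$ and $\operatorname{dist}(z,K_n)<t$. This set is covered by finitely many balls of radius $2t$, hence by finitely many balls of radius $4t$ centered in $Z_{t,n}$. So there is a finite, possibly empty, set $\mathcal A_{t,n}\subset\mathcal A$ with

$$w<\max_{a\in\mathcal A_{t,n}}a+\gamma t^2\quad\text{on }Z_{t,n}.$$

Let $g_1,g_2,\dots$ be a finite or infinite list of all the functions

$$a+\gamma d_{t,n-1},\qquad a\in\mathcal A_{t,n},\quad n\ge1,\quad t\in\{\tau,\tau/2,\dots\},$$

and put $g=\sup_ig_i$.

Fix $x\in Z$. Take a $t$ for which (7) holds at $x$, and the first $n$ with $\operatorname{dist}(x,K_n)<t$. Then $x\in Z_{t,n}$ and $d_{t,n-1}(x)\ge t^2$, so $g(x)>w(x)$. On the other hand, for each $s>0$ only finitely many pairs $(t,n)$ have $d_{t,n-1}(x)>s$. Thus

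$$\limsup_i g_i(x)\le w(x)<g(x)\qquad(x\in Z), \tag{9}$$

the first inequality being void for a finite list.

Let $U_i$ be independent random variables with a common $C^\infty$ density supported in $[0,1]$. Put $s_i=\gamma\tau/i$ and

$$G=\mathbb E\,\sup_i\,(g_i+s_iU_i).$$

Since $\gamma d_{t,n-1}+s_i\le e$, we have $g\le G\le w+e$. So $G$ is finite, convex and continuous. The inequality $\Delta a(x;h)\ge c\|h\|^q$ is preserved by adding convex functions, by suprema and by expectations.

It remains to prove (8). For $x\in Z$ let $I=\{i:g_i(x)+s_i\ge g(x)\}$. By (9), $I$ is finite, $g(x)$ is attained in $I$, and $\sup_{i\notin I}(g_i(x)+s_i)<g(x)$. As the $g_i$ are equi-Lipschitz near $x$, we have $G=m((g_i)_{i\in I})$ near $x$. Here $m$ is the convolution of the maximum function on $\mathbb R^I$ with a smooth density of compact support. Its second derivatives are bounded, and its first derivatives are nonnegative with sum one.

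Suppose that $\chi_{g_i}(x)<\eta$ for all $i\in I$. For $x'$ near $x$ and small $k$, Taylor's formula gives

$$\Delta G(x';k)\le\max_{i\in I}\Delta g_i(x';k)+C\sum_{i\in I}\sum_\pm|g_i(x'\pm k)-g_i(x')|^2.$$

By (B), for small $r$ and $\|x'-x\|,\|k\|<r$,

$$|g_i(x'\pm k)-g_i(x')|\le|(g_i'(x),k)|+Cr\|k\|.$$

Adjoining multiples of the $g_i'(x)$ to the functionals in (6) and letting $r\to0$, we get $\chi_G(x)\le\eta$. Finally, if $i\in I$ and $g_i=a+\gamma d_{t,n-1}$, then $a(x)\ge w(x)-e(x)$ and $\chi_{g_i}(x)\le\chi_a(x)+\gamma\sigma$. This proves (8).

*Step 2: making the barrier weakly lower semicontinuous.* Let $\beta$ be a subquadratic barrier, translated so that $\beta(0)<\infty$. Let $|\cdot|$ be a uniformly convex norm. Choose increasing finite-dimensional subspaces $M_n$ with dense union. Choose decreasing closed subspaces $Y_n$ of finite codimension such that $\bigcup Y_n^\perp$ is dense in $B^*$ and

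$$|m|\le2|m+y|\qquad(m\in M_n,\ y\in Y_n).$$

If $m+y$ is the point of $M_n\oplus Y_n$ nearest to $x$ in the norm $|\cdot|$, put $\pi_n(x)=x-y$.

The map $\pi_n$ is continuous and constant on cosets of $Y_n$, so it is weak-to-norm continuous. It commutes with translations by elements of $M_n$, and $|\pi_n(x)|\le|x-m-y|+|m|\le5|x|$. Hence, with distance measured in $|\cdot|$,

$$|\pi_n(x+k)-x|\le5|k|+6\operatorname{dist}(x,M_n). \tag{10}$$

In particular $\pi_n(x)\to x$. If $n_j\to\infty$ and $k_j\to0$ weakly, then $\pi_{n_j}(x+k_j)-x\to0$ weakly, because this vector is bounded and differs from $k_j$ by an element of $Y_{n_j}$.

Put $\beta_1=\sup_n\beta\circ\pi_n$. It is weakly lower semicontinuous, $\beta_1\ge\beta$, and $\beta_1(0)<\infty$. Suppose that $\beta_1(x)<\infty$, that $k_j\to0$ weakly and that $\limsup\|k_j\|\le t$. Any sequence $(n_j)$ has a subsequence that is constant or tends to infinity. In the first case $\beta(\pi_{n_j}(x+k_j))$ tends to a limit at most $\beta_1(x)$. In the second case, by (10), its upper limit is at most $\beta(x)+\rho_\beta(x,Ct)$. Therefore $\rho_{\beta_1}(x,t)\le\rho_\beta(x,Ct)$, and $\beta_1$ is subquadratic.

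*Step 3: making it convex.* Let $D$ be a closed ball containing $\{\beta_1<\infty\}$. In the weak topology it is compact and metrizable. Define

$$w(x)=\min_\mu\Big\{\int\beta_1\,d\mu+\psi_0(x-\bar\mu)\Big\},$$

where $\mu$ runs through the Borel probability measures on $D$ and $\bar\mu$ is the barycenter. The minimum is attained by compactness and lower semicontinuity. The function $w$ is finite, convex and 3-Lipschitz, and it tends to infinity with $\|x\|$. Using the same $\mu$ at $x$ and $x\pm k$ gives $\Delta w(x;k)\le L\|k\|^2$.

We show that $w$ is subquadratic. Fix $x$, an optimal $\mu$, and $\eta>0$. Let $t_i\to0$, and for each $i$ let $(k_{ij})_j$ be weakly null with $\limsup_j\|k_{ij}\|\le t_i$. Put

$$E_{ij}=\{y\in D:\ \beta_1(y+k_{ij})\le\beta_1(y)+\eta t_i^2<\infty\}.$$

The function $\beta_1$ is subquadratic and finite $\mu$-almost everywhere. Two applications of Fatou's lemma give $\liminf_i\liminf_j\mu(E_{ij})=1$.

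Translate the part of $\mu$ on $E_{ij}$ by $k_{ij}$. The resulting measure is still carried by $D$, so

$$w(x+k_{ij})\le\int\beta_1\,d\mu+\eta t_i^2+\psi_0\big(x-\bar\mu+(1-\mu(E_{ij}))k_{ij}\big).$$

Applying (4) to $\psi_0$, we obtain

$$\limsup_j w(x+k_{ij})-w(x)\le\eta t_i^2+o(t_i^2)\qquad(i\to\infty).$$

As $\eta$ and the sequences were arbitrary, $\rho_w(x,t)=o(t^2)$.

*Step 4: for every $\sigma>0$ there is a profile $\psi$ with $\chi_\psi\le\sigma$ on $B$.* Let $w$ be as in Step 3. Let $\mathcal A=\{a_1,a_2,\dots\}$ consist of its tangent affine functions at a dense sequence of points, so that $\sup a_i=w$. Fix $0<\gamma\le1$ and $z\in B$. We verify (7) for all small $t$.

If (7) fails for $t$, there are $x_n\in D(z,4t)$ with $w(x_n)\ge\max_{i\le n}a_i(x_n)+\gamma t^2$. A subsequence converges weakly to a point $z+h$ with $\|h\|\le4t$. Along it $\liminf w(x_n)\ge w(z+h)+\gamma t^2$, so

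$$\rho_w(z+h,8t)\ge\gamma t^2. \tag{11}$$

Put $u(k)=w(z+k)-w(z)-(w'(z),k)$, so that $0\le u(k)\le L\|k\|^2$. For $0<\theta<1$, convexity gives

$$u(h+k)\le(1-\theta)u(h)+\tfrac\theta2u(2h)+\tfrac\theta2u(2k/\theta).$$

Linear terms vanish along weakly null sequences, and therefore

$$\rho_w(z+h,8t)\le32L\theta t^2+\tfrac\theta2\rho_w(z,16t/\theta).$$

Fix $\theta$ with $32L\theta<\gamma$. Since $w$ is subquadratic at $z$, this contradicts (11) for small $t$.

Now apply Step 1 with $Z=B$, $\tau=1$ and the profile $\psi_0$. We obtain a convex $G$ with

$$w\le G\le w+2+3\|\cdot\|,\qquad\chi_G\le\gamma L.$$

It has linear growth, so it is Lipschitz. Choose $R_0$, independently of $\gamma$, such that $w(x)\ge w(0)+3$ for $\|x\|\ge R_0$. Then $\psi(x)=G(R_0x)-G(0)$ is a profile with $\chi_\psi\le\gamma LR_0^2$. It suffices to take $\gamma$ small.

*Step 5: adding uniform convexity.* We show that there is $c_1>0$ such that, for every $\eta>0$, some even continuous convex function $G$ satisfies

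$$G(0)=0,\qquad\Delta G(x;h)\ge c_1\|h\|^q\ \text{ on }B,\qquad\chi_G\le\eta\ \text{ on }D_1. \tag{12}$$

Take $\phi$ from Proposition 2 and put $\alpha=2^{-q-1}c_0$. For $y\in D_1$ let

$$a_y(x)=\phi(y)+(\phi'(y),x-y)+\alpha\phi(x-y).$$

By (4) and (5),

$$\alpha\|x-y\|^q\le\phi(x)-a_y(x)\le C_0(1+\|x-y\|)^{q-2}\|x-y\|^2. \tag{13}$$

Also $\Delta a_y(x;h)\ge\alpha c_0\|h\|^q$ and $\chi_{a_y}(x)\le\alpha C_0\|x-y\|^{q-2}$.

Thus Step 1 applies with $w=\phi$, $\mathcal A=\{a_y:y\in D_1\}$, $Z=D_1$, $\gamma=17\cdot5^{q-2}C_0$ and any $\tau\le1$. Condition (7) holds with $t=\tau$ and $\mathcal A'=\{a_z\}$. Use a profile from Step 4. By (8) and the first inequality in (13),

$$\chi_G\le\gamma\sigma+\alpha C_0\big(\gamma\tau(2+\Lambda)/\alpha\big)^{(q-2)/q}\quad\text{on }D_1.$$

Choose first $\sigma$ and the profile, which fixes $\Lambda$, and then $\tau$, so that the right side is at most $\eta$. Replacing $G(x)$ by $\frac12(G(x)+G(-x))-G(0)$ gives (12) with $c_1=\min(\alpha,1)c_0$.

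*Step 6: passing to $\eta=0$.* Put $G_0=\phi$. For $j\ge1$ let $G_j$ satisfy (12) with $\eta=4^{-jq}$. On the Banach space of sequences $\mathbf z=(z_j)_{j\ge0}$ in $B$ with $|\mathbf z|=\sup_j2^j\|z_j\|<\infty$, define

$$\Phi(\mathbf z)=\sum_{j\ge0}2^{jq}G_j(z_j).$$

This function is convex and lower semicontinuous, with values in $[0,\infty]$, and

$$\Phi(\mathbf z+\mathbf h)+\Phi(\mathbf z-\mathbf h)\ge2\Phi(\mathbf z)+c_1|\mathbf h|^q. \tag{14}$$

Put $f_0(x)=\inf\{\Phi(\mathbf z):\sum z_j=x\}$. This function is even and convex, and $0\le f_0\le\phi$, so it is continuous. By (14), minimizing sequences are Cauchy, and there is a unique minimizer $\mathbf z(x)$. Since $\|\sum h_j\|\le2|\mathbf h|$, inequality (14) also gives

$$\Delta f_0(x;h)\ge c_1\Big|\frac{\mathbf z(x+h)-\mathbf z(x-h)}2\Big|^q\ge2^{-q}c_1\|h\|^q. \tag{15}$$

The first inequality shows that $\mathbf z(\cdot)$ is continuous. This map is odd, so taking $x=0$ also gives $|\mathbf z(h)|\le C\|h\|$.

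Adding $\pm k$ to the $j$th component of $\mathbf z(x)$, we get

$$\Delta f_0(x;k)\le2^{jq}\,\Delta G_j(z_j(x);k)\qquad(j\ge0).$$

For $j=0$, this and (5) show that $f_0'$ is Lipschitz on bounded sets. For fixed $x$ and large $j$ we have $z_j(x)\in D_1$, and the continuity of $z_j$ gives $\chi_{f_0}(x)\le2^{-jq}$. Hence $\chi_{f_0}=0$ everywhere.

*Step 7: approximation and smoothing.* Replace $p$ by its infimal convolution with a large multiple of the norm. This leaves it unchanged on $D_R$ and makes it Lipschitz on $B$. Put

$$p_\lambda(x)=\min_z\,[\,p(x-z)+\lambda f_0(z)\,].$$

By (15), $p_\lambda\to p$ uniformly as $\lambda\to\infty$, and the minimizer $z(x)$ is unique and bounded. It is continuous in $x$: the uniformly convex functions minimized for $x$ and $x'$ differ by at most $C\|x-x'\|$. Also $\Delta p_\lambda(x;k)\le\lambda\Delta f_0(z(x);k)$.

For large $\lambda$ the function $g=p_\lambda+f_0/\lambda$ is therefore within $\varepsilon/2$ of $p$ on $D_R$. Its derivative is Lipschitz on bounded sets, $\Delta g(x;h)\ge c\|h\|^q$, and $\chi_g=0$.

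Let $(e_i)$ be unit vectors with dense span. Let $V_i$ be independent random variables with a common even $C^\infty$ density supported in $[-1,1]$. Put

$$f(x)=\mathbb E\,g\Big(x+s\sum_i2^{-i}V_ie_i\Big),$$

with $s>0$ so small that $|f-p|\le\varepsilon$ on $D_R$. Then $\Delta f(x;h)\ge c\|h\|^q$, and $F=f'$ satisfies (2) and, by (4), also (3). The random vector lies in a compact set, so $\chi_f=0$. If $p$ is even, so is $f$.

For $k$ in the linear span of the $e_i$, differentiation of the densities shows that

$$H(x)k=\frac{d}{dt}F(x+tk)\Big|_{t=0}$$

exists in norm, is linear in $k$ and is continuous in $x$. By (2), $H(x)$ extends to a bounded operator $B\to B^*$, and $H$ is bounded on bounded sets. By density, $H(x)$ is symmetric and nonnegative, $x\mapsto H(x)k$ is continuous for every $k\in B$, and

$$F(x+k)-F(x)=\int_0^1H(x+tk)k\,dt\qquad(x,k\in B). \tag{16}$$

In particular $(H(x)k,k)=\lim_{t\to0}t^{-2}\Delta f(x;tk)$.

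Let $x_n\to x$ in norm and $k_n\to0$ weakly. Since $\chi_f(x)=0$, inequality (6) gives $(H(x_n)k_n,k_n)\to0$. By the Cauchy–Schwarz inequality,

$$\|H(x_n)k_n\|^2\le\|H(x_n)\|\,(H(x_n)k_n,k_n)\to0. \tag{17}$$

Taking $x_n=x$ shows that $H(x)$ is compact.

Now let $x_n\to x$ and $\|h_n\|\le1$. Every subsequence has a further subsequence along which $h_n$ converges weakly to some $h$. Along it,

$$(H(x_n)-H(x))h_n=(H(x_n)-H(x))h+H(x_n)(h_n-h)-H(x)(h_n-h)\to0$$

by (17). Thus $H$ is continuous in operator norm. By (16), $f$ is of class $C^2$ with $f''=H$.

Finally, let $p$ be a norm. Take $\varepsilon<1/2$, and $R$ such that $\{p\le2\}\subset D_R$. By convexity,

$$\{p\le1-\varepsilon\}\subset\{f\le1\}\subset\{p\le1+\varepsilon\}.$$

The Minkowski functional $N$ of the middle set thus approximates $p$, and it is $q$-convex by (C). Where $f(x)=1$ we have $(F(x),x)\ge f(x)-f(0)\ge1/2$. By the implicit function theorem $N$ is of class $C^2$, with

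$$N'(x)=\frac{F(\hat x)}{(F(\hat x),\hat x)},\qquad\hat x=\frac{x}{N(x)}. \tag{18}$$

Differentiating (18) shows that $N''$ is bounded on the unit sphere, and that $N''(x)$ is a multiple of $H(\hat x)$ plus an operator of finite rank. ∎

*Proof of Theorem 2.* Suppose that (a) holds, with bump $b$. By Proposition 1(i) there is a 2-smooth norm. The barrier $\beta=b^{-2}$ has a second order Taylor expansion wherever it is finite. By Proposition 1(ii), its quadratic term, like its linear term, vanishes along weakly null sequences. So $\beta$ is subquadratic.

Suppose that (b) holds, with subquadratic norm $N$. Then $\beta=(1-N^4)^{-1}$, extended by $+\infty$ where $N\ge1$, is a subquadratic barrier.

In both cases Theorem 1 applies for every $q>2$ for which there is a $q$-convex norm. Such exponents exist by (A). Hence each of (a) and (b) implies (c).

Let $N$ be as in (c). It is subquadratic by Taylor's formula and the compactness of $N''(x)$. It also yields a $C^2$ bump, so Proposition 1(i) gives (b).

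To obtain (a), suppose that an infinite-dimensional closed subspace $E$ has an equivalent Hilbert norm $|\cdot|_2$. The function $N^4$ is of class $C^2$ on all of $B$ and has compact second derivatives. By (D), a linear perturbation of $N^4-|\cdot|_2^2$ attains its minimum on $E$ at some $x$. Then $((N^4)''(x)k,k)\ge2|k|_2^2$ for $k\in E$. This is impossible along an orthonormal sequence, so (a) holds.

It remains to show that (b) passes to a quotient $Q\colon B\to B/E$. The quotient of a 2-smooth norm is 2-smooth. Equip $B$ with a subquadratic norm $N$, and $B/E$ with the quotient norm $\bar N$. Lift a given $\bar x\ne0$ to a vector $x$ of the same norm. Let $(\bar k_j)$ be weakly null with $\limsup\bar N(\bar k_j)\le t$, and lift each $\bar k_j$ to a vector $k_j$ of the same norm.

Any subsequence of $(k_j)$ has a further subsequence converging weakly to some $z\in E$ with $N(z)\le t$. Along it, $k_j-z$ is weakly null and $Q(x+k_j-z)=\bar x+\bar k_j$. Hence $\rho_{\bar N}(\bar x,t)\le\rho_N(x,2t)=o(t^2)$. ∎

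*Proof of Theorem 3.* A $C^2$ norm gives type 2 by Proposition 1(i) and (A).

Conversely, suppose that $B$ has type 2, and regard it as a lattice of sequences. Products and powers below are taken coordinatewise. A lattice of type 2 has a 2-smooth norm. It also has a lattice norm $\|\cdot\|$ for which $\|y\|_Y=\||y|^{1/2}\|^2$ is a norm on $Y=\{y:|y|^{1/2}\in B\}$; see [10, II, Sections 1.d and 1.f].

The unit vectors, which we take to be normalized, form an unconditional basis of the Banach space $Y$. A block sequence equivalent to the basis of $\ell_1$ in $Y$ would give a copy of $\ell_2$ in $B$. By James's theorem [10, I, Section 1.c], the basis of $Y$ is therefore shrinking.

Let $Q_n$ be the projection on $Y^*$ that deletes the first $n$ coordinates, and put

$$|\xi|_*^2=\sum_{n\ge0}2^{-n}\|Q_n\xi\|^2+\sum_{n\ge1}2^{-n}\xi_n^2.$$

This defines a strictly convex dual lattice norm. If $\xi^j\to\xi$ weak\* and $|\xi^j|_*\to|\xi|_*$, then $\|Q_n\xi^j\|\to\|Q_n\xi\|$ for every $n$, because each term is weak\* lower semicontinuous. Since $Q_n\xi\to0$, it follows that $\xi^j\to\xi$ in norm. By Šmulyan's criterion [4, Chapter I], the predual lattice norm $|\cdot|$ on $Y$ is Fréchet differentiable.

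Define a norm on $B$ by

$$N(x)=|x^2|^{1/2}=\sup_{|\xi|_*\le1}\Big(\sum_n|\xi_n|x_n^2\Big)^{1/2}.$$

Let $x\ne0$, and let $(k_j)$ be weakly null with $\limsup N(k_j)\le t$. We have $\|xk\|_Y\le\|x\|\|k\|$. Approximating $x$ by finitely supported vectors, we see that $xk_j\to0$ in norm in $Y$. The sequence $(k_j^2)$ is bounded and coordinatewise null, so it is weakly null in $Y$. Fréchet differentiability at $x^2$ now gives

$$\limsup_j|x^2+2xk_j+k_j^2|\le|x^2|+o(t^2),$$

uniformly over such sequences. Thus $N$ is subquadratic, and condition (b) of Theorem 2 holds. ∎

*Remark 3.* The functionals of Theorem 1 satisfy $(F(x),x)\ge c\|x\|^q-\|F(0)\|\,\|x\|$. So [5, Theorem 2] applies to them in any strictly convex norm, and the process (1), with the coefficients chosen there, converges from every starting point.

Conversely, if $f$ satisfies (2) and (3), then (C) and (18), applied to $f(x)+f(-x)-2f(0)$, give a norm that is $q$-convex and 2-smooth. Hence, on a reflexive space with an unconditional basis and no copy of $\ell_2$, every functional satisfying (2) and (3) with $q>2$ can be approximated uniformly on any ball by $C^2$ functionals satisfying them with the same $q$. The constants may depend on the approximation.

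We have not decided whether a separable reflexive space that contains $\ell_2$ and has a $C^2$ bump must have a uniformly convex $C^2$ norm. Nor have we decided whether every separable space with a 2-smooth norm and no copy of $\ell_2$ has a subquadratic norm.
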